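# A Short Convergence Proof for the Variable Bregman Majorization-Minimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Pesquet, Steidl, and Ben Ayed proved that the Variable Bregman Majorization-Minimization (VBMM) algorithm drives a convex composite objective to its minimum, and that its cluster points form a compact connected set of minimizers. We give a short proof of this theorem which uses no optimality condition, no subgradient of the nonsmooth term, and no three points identity. Each new iterate is simply compared with two test points. One comparison shows that the steps vanish. The other shows that, if the limiting value were not optimal, the decrements of the objective would dominate a multiple of the harmonic series. The proof also strengthens the theorem: the uniform lower bound on the Bregman divergences is needed for connectedness only.

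**Keywords.** Bregman divergence; convex optimization; majorization-minimization; variable metric.

## 1. Introduction

This note concerns the problem
$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=f(x)+g(x),
$$
in which both terms are convex, $f$ is differentiable on an open set, and $g$ may be nonsmooth.

The *Bregman Proximal Gradient* method [2] replaces $f$, at every iteration, by its linearization plus a multiple of a fixed Bregman divergence. Divergences that change along the iterations were analyzed in [3, 10], under conditions linking each divergence to the preceding one. In the *Variable Bregman Majorization-Minimization* (VBMM) algorithm [7, 15] there is no such link. The divergence is chosen according to the current point, so that the resulting model lies above $F$.

The convergence theorem for VBMM is due to Martin, Pesquet, Steidl, and Ben Ayed [7, Proposition 3.1]. Their proof combines the subdifferential optimality condition of the subproblem with the three points identity to obtain a descent inequality, from which the steps are shown to vanish. Cluster points are then proved to be minimizers by passing to the limit in a subgradient inequality, using the continuity of $\nabla f$. A second subgradient argument gives the convergence of the values.

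The nonconvex extensions [1, 8] also proceed through vanishing steps and limits of subgradients, under quadratic lower bounds and Lipschitz conditions that [7] does not impose. Related general theories assume that the surrogate is jointly continuous in its two arguments [13], or that the model error obeys a growth condition [11]. We know of no proof other than that of [7] under exactly its hypotheses.

Our proof uses only the fact that the model takes no larger a value at $x^{(\ell+1)}$ than at the test points
$$
\frac{x^{(\ell)}+x^{(\ell+1)}}{2}
\qquad\text{and}\qquad
x^{(\ell)}+\frac{v-x^{(\ell)}}{\ell},
$$
where $v$ is a fixed competitor. The second point gives the convergence of the values directly, and the optimality of cluster points follows from lower semi-continuity. The vanishing of the steps, on which all three conclusions rest in [7], now serves only for connectedness. One hypothesis can therefore be removed from all the other conclusions.

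Both comparisons have classical antecedents. Testing a majorant on the segment from the iterate to a minimizer is a technique of Nesterov [9]. Mairal [6] applied it to majorization-minimization with surrogates whose error has a Lipschitz gradient, and this is the closest earlier argument to ours. Vanishing weights with a divergent sum come from the open-loop conditional gradient method [4]; see [16] for uniformly continuous gradients. Here these weights appear only in the proof, not in the algorithm. Comparison with a midpoint is standard for uniformly convex functions [17]. Our contribution is to show that these elementary devices give the whole theorem of [7], in a stronger form.

Section 2 fixes the setting. Section 3 contains the proof, followed by two examples on the role of the hypotheses. Section 4 applies the same comparison to the Dirichlet estimation problem of [7]. Sections 2 and 3 are self-contained.

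We write $\operatorname{dom}\phi$ for the set where a function $\phi$ is finite, and $\operatorname{int}S$ for the interior of a set $S$. Our assumptions are numbered as in [7].

## 2. Problem and algorithm

Let $f,g\colon\mathbb R^d\to\mathbb R\cup\{+\infty\}$ and $F=f+g$.

**Assumption 2.1.**

- (i) On some open set $\mathcal D\subseteq\mathbb R^d$, the function $f$ is convex and differentiable.
- (ii) The function $g$ is convex and lower semi-continuous, and $\varnothing\ne\operatorname{dom}g\subseteq\mathcal D$.
- (iii) $\inf F>-\infty$.

For $y\in\mathcal D$, set
$$
L_y(x):=g(x)+f(y)+\langle\nabla f(y),x-y\rangle .
$$
Since $f$ lies above its tangents, $L_y\le F$, with equality at $y$ and outside $\operatorname{dom}g$. Hence $F=\sup_{y\in\mathcal D}L_y$ is convex and lower semi-continuous on $\mathbb R^d$, with domain $\operatorname{dom}g$.

**Definition 2.1 (Bregman divergence).** If $h\colon\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is differentiable at $y$, we set
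$$
D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .
$$
This quantity is nonnegative when $x$ and $y$ lie in a convex set on which $h$ is convex.

Given functions $h_y\colon\mathbb R^d\to\mathbb R\cup\{+\infty\}$ indexed by $y\in\mathcal D$, the model of $F$ at $y$ is
$$
\Phi_y:=L_y+D_{h_y}(\cdot,y).
$$

**Assumption 2.2.** For every $y\in\mathcal D$:

- (i) $h_y$ is lower semi-continuous, and it is strictly convex and differentiable on $\operatorname{int}(\operatorname{dom}h_y)\supseteq\mathcal D$;
- (ii) $\Phi_y$ is coercive;
- (iii) $D_f(x,y)\le D_{h_y}(x,y)$ for every $x\in\mathcal D$.

Condition (iii) gives the majorization $F\le\Phi_y$.

> **Algorithm 1 (VBMM).** Choose $x^{(0)}\in\mathcal D$. For $\ell=0,1,\dots$, set
> $$x^{(\ell+1)}=\arg\min_{x\in\mathbb R^d}\Phi_{x^{(\ell)}}(x).$$

Each $\Phi_y$ is lower semi-continuous, coercive, and strictly convex on its nonempty domain $\operatorname{dom}g$. The iterates are thus well defined, and $x^{(\ell)}\in\operatorname{dom}g$ for $\ell\ge1$.

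## 3. Convergence analysis

The theorem is Proposition 3.1 below. In this section, Assumptions 2.1 and 2.2 are in force, $(x^{(\ell)})_{\ell\in\mathbb N}$ is generated by Algorithm 1, and all estimates are written for $\ell\ge1$. We abbreviate
$$
h_\ell:=h_{x^{(\ell)}},\qquad D_\ell:=D_{h_\ell},\qquad \Phi_\ell:=\Phi_{x^{(\ell)}},\qquad \delta_\ell:=F(x^{(\ell)})-F(x^{(\ell+1)}).
$$
Majorization, minimization, and the bound $L_{x^{(\ell)}}\le F$ give, in this order,
$$
(\forall z\in\operatorname{dom}g)\qquad
F(x^{(\ell+1)})\le\Phi_\ell(x^{(\ell+1)})\le\Phi_\ell(z)\le F(z)+D_\ell(z,x^{(\ell)}). \tag{3.1}
$$
Taking $z=x^{(\ell)}$ and recalling that $F$ is bounded below, we get
$$
\delta_\ell\ge0\qquad\text{and}\qquad\sum_{\ell\ge1}\delta_\ell<+\infty. \tag{3.2}
$$
Our test points will belong to the convex set $\operatorname{dom}g$, and hence to $\mathcal D$. The first one goes with the following hypothesis.

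**Assumption 3.1.** To each nonempty bounded set $\mathcal C\subseteq\mathcal D$ corresponds a nondecreasing function $\rho\colon\mathbb R_+\to\mathbb R_+$, vanishing only at $0$, such that $D_{h_x}(x,y)\ge\rho(\|x-y\|)$ for all $x,y\in\mathcal C$.

**Lemma 3.1.** *If $(x^{(\ell)})_{\ell\in\mathbb N}$ is bounded and Assumption 3.1 holds, then $x^{(\ell+1)}-x^{(\ell)}\to0$.*

*Proof.* Let $m^{(\ell)}:=(x^{(\ell)}+x^{(\ell+1)})/2$. On $\operatorname{dom}g$, the function $\Phi_\ell-D_\ell(\cdot,m^{(\ell)})$ equals $g$ plus an affine function, so it is convex. Its midpoint inequality, together with $\Phi_\ell(x^{(\ell)})=F(x^{(\ell)})$ and $D_\ell(x^{(\ell+1)},m^{(\ell)})\ge0$, yields
$$
2\Phi_\ell(x^{(\ell+1)})\le2\Phi_\ell(m^{(\ell)})\le F(x^{(\ell)})-D_\ell(x^{(\ell)},m^{(\ell)})+\Phi_\ell(x^{(\ell+1)}).
$$
Take $\rho$ for the bounded set of all the points $x^{(\ell)}$ and $m^{(\ell)}$. Then
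$$
\rho\big(\tfrac12\|x^{(\ell+1)}-x^{(\ell)}\|\big)\le D_\ell(x^{(\ell)},m^{(\ell)})\le F(x^{(\ell)})-\Phi_\ell(x^{(\ell+1)})\le\delta_\ell\to0 .
$$
The claim follows because $\rho$ is nondecreasing and positive on $(0,+\infty)$. ∎

The second test point goes with the remaining hypothesis.

**Assumption 3.2.** Whenever $(y^{(\ell)})_\ell$ and $(z^{(\ell)})_\ell$ are bounded sequences in $\mathcal D$ with $z^{(\ell)}-y^{(\ell)}\to0$, we have
$$
\nabla h_{y^{(\ell)}}(z^{(\ell)})-\nabla h_{y^{(\ell)}}(y^{(\ell)})\to0 .
$$

**Proposition 3.1.** *Suppose that Assumptions 2.1, 2.2, and 3.2 hold and that $(x^{(\ell)})_{\ell\in\mathbb N}$ is bounded. Let $\Omega$ be its set of cluster points. Then:*

- *(i) $F(x^{(\ell)})\to\inf F$;*
- *(ii) $\Omega$ is a nonempty compact subset of $\operatorname{Argmin}F$, so the infimum is attained;*
- *(iii) if $F$ has only one minimizer, the whole sequence converges to it;*
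- *(iv) if Assumption 3.1 also holds, $\Omega$ is connected.*

This contains [7, Proposition 3.1], where all four assumptions are made throughout and the iterates are required to stay in a compact subset of $\mathcal D$.

*Proof.* (i) Suppose not. Since the values are nonincreasing, there exist $v\in\operatorname{dom}g$ and $\varepsilon>0$ such that $F(v)\le F(x^{(\ell)})-\varepsilon$ for all $\ell$. Let $z^{(\ell)}:=x^{(\ell)}+(v-x^{(\ell)})/\ell$. By convexity,
$$
F(z^{(\ell)})\le F(x^{(\ell)})-\frac{\varepsilon}{\ell}.
$$
Both sequences are bounded and $z^{(\ell)}-x^{(\ell)}\to0$, so Assumption 3.2 gives
$$
\begin{aligned}
D_\ell(z^{(\ell)},x^{(\ell)})&\le D_\ell(z^{(\ell)},x^{(\ell)})+D_\ell(x^{(\ell)},z^{(\ell)})\\
&=\frac1\ell\big\langle\nabla h_\ell(z^{(\ell)})-\nabla h_\ell(x^{(\ell)}),\,v-x^{(\ell)}\big\rangle=o(1/\ell).
\end{aligned}
$$
Thus (3.1) with $z=z^{(\ell)}$ shows that $\delta_\ell\ge\varepsilon/(2\ell)$ for all large $\ell$. This contradicts (3.2).

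(ii) The cluster set of a bounded sequence is nonempty and compact. By (i) and the lower semi-continuity of $F$, every $\bar x\in\Omega$ satisfies $F(\bar x)\le\inf F$.

(iii) By (ii), the minimizer is the only cluster point of this bounded sequence, and hence its limit.

(iv) We use Ostrowski's classical argument [12]. Suppose that $\Omega$ is the union of two disjoint nonempty compact sets $A$ and $B$, at distance $3r>0$. For all large $\ell$, we have $\operatorname{dist}(x^{(\ell)},\Omega)<r$ by boundedness, and $\|x^{(\ell+1)}-x^{(\ell)}\|<r$ by Lemma 3.1. From then on, the sequence cannot pass between the $r$-neighborhoods of $A$ and $B$. One of these two sets therefore contains no cluster point, a contradiction. ∎

The proof is now complete. The next two examples show that Assumptions 3.1 and 3.2 cannot be dropped from the places where they were used.

**Example 3.1 (connectedness can fail without Assumption 3.1).** Let $\mathcal D=\mathbb R^2$, $g=0$, $f(x)=x_2^2/2$, and
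$$
h_y(x)=x_2^2+\tfrac12\big(a(y)x_1-x_2\big)^2,
$$
where $a(y)=y_1y_2/4$ if $y_1y_2\neq0$, and $a(y)=1$ otherwise. Each $h_y$ is a positive definite quadratic form dominating $f$, and $a$ is bounded on bounded sets. Assumptions 2.1, 2.2, and 3.2 are therefore satisfied. The step $s$ taken from $y$ minimizes $y_2s_2+h_y(s)$, so $s=(-2/y_1,-y_2/2)$ when $y_1y_2\ne0$. Starting from $(1,1)$, we obtain $x^{(\ell)}=((-1)^\ell,2^{-\ell})$, which has exactly two cluster points.

**Example 3.2 (optimality can fail without Assumption 3.2).** Let $\mathcal D=\mathbb R$, $g=0$, $f(x)=x^2/2$, and $h_y(x)=a(y)x^2/2$, where $a(y)=2y/(y-1)$ if $y>1$, and $a(y)=1$ otherwise. Since $a\ge1$, Assumptions 2.1, 2.2, and 3.1 are satisfied. Starting from $2$, we obtain $x^{(\ell)}=1+2^{-\ell}\to1$, whereas the minimizer is $0$.

## 4. Application to Dirichlet maximum likelihood estimation

When curvature bounds are available, the weight $1/\ell$ can be replaced by a constant, and (3.1) gives a linear rate by the calculation of [6, 9]. We illustrate this on the application treated in [7]. Nothing in this section is needed for Proposition 3.1.

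### 4.1. Likelihood and Bregman majorants

Let $d\ge2$, and let $z_1,\dots,z_M$ be points of the open unit simplex of $\mathbb R^d$, not all equal. The negative log-likelihood is
$$
f(\alpha)=M\sum_{i=1}^d\ln\Gamma(\alpha_i)-M\ln\Gamma\Big(\sum_{i=1}^d\alpha_i\Big)-\sum_{m=1}^M\sum_{i=1}^d(\alpha_i-1)\ln z_{m,i}
$$
on $\mathcal D=(0,+\infty)^d$, and $+\infty$ elsewhere. With $\varphi=\ln\Gamma(\cdot+1)$, the Bregman functions of [7], also with domain $\mathcal D$, are
$$
h_\beta(\alpha)=M\sum_{i=1}^d\Big(c(\beta_i)\frac{\alpha_i^2}{2}-\ln\alpha_i\Big),
\qquad c(t)=\frac{2}{t^2}\int_0^t s\,\varphi''(s)\,ds .
$$
Since $\varphi''(s)=\sum_{n\ge1}(s+n)^{-2}$, we have $0<c\le\pi^2/6$. We quote three facts:

- $f$ is lower semi-continuous, strictly convex, and coercive [7, Proposition 4.1];
- $D_f(\alpha,\beta)\le D_{h_\beta}(\alpha,\beta)$ for all $\alpha,\beta\in\mathcal D$ [7, Proposition 4.2];
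- $\nabla^2f$ is positive definite on $\mathcal D$ [14].

Let $g$ be zero or the indicator function of a nonempty compact box in $\mathcal D$. Then $F$ has a unique minimizer $\widehat\alpha$, and the VBMM iterates $\alpha^{(\ell)}\in\mathcal D$ are explicit [7, Algorithms 2 and 3]. For $g=0$ the inclusion $\operatorname{dom}g\subseteq\mathcal D$ fails, but the three inequalities in (3.1) still hold, for the same reasons, at every $z\in\mathcal D\cap\operatorname{dom}g$.

### 4.2. Linear convergence

**Proposition 4.1.** *For every $\alpha^{(0)}\in\mathcal D$, there exists $q\in(0,1)$ such that the gaps $\Delta_\ell:=F(\alpha^{(\ell)})-F(\widehat\alpha)$ satisfy $\Delta_{\ell+1}\le q\Delta_\ell$ for all $\ell\ge1$. Moreover, $\|\alpha^{(\ell)}-\widehat\alpha\|^2=O(q^\ell)$.*

*Proof.* The set $\mathcal S=\{F\le F(\alpha^{(1)})\}$ is a compact convex subset of $\mathcal D\cap\operatorname{dom}g$. It contains $\widehat\alpha$ and every $\alpha^{(\ell)}$ with $\ell\ge1$. Choose $0<\mu\le\Lambda$ such that, on $\mathcal S$, $\nabla^2f\succeq\mu I$ and $\nabla^2h_\beta\preceq\Lambda I$ for all $\beta\in\mathcal D$. As $\widehat\alpha$ minimizes $f$ on $\mathcal S$, strong convexity gives
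$$
\frac\mu2\|\alpha^{(\ell)}-\widehat\alpha\|^2\le\Delta_\ell. \tag{4.1}
$$
For $t\in[0,1]$, apply (3.1) with $z=\alpha^{(\ell)}+t(\widehat\alpha-\alpha^{(\ell)})$ to get
$$
\Delta_{\ell+1}\le(1-t)\Delta_\ell+\frac{\Lambda t^2}{2}\|\alpha^{(\ell)}-\widehat\alpha\|^2\le\Big(1-t+\frac{\Lambda t^2}{\mu}\Big)\Delta_\ell .
$$
The choice $t=\mu/(2\Lambda)$ gives $q=1-\mu/(4\Lambda)$. The last claim follows from (4.1). ∎

## 5. Conclusion

The convergence theorem for VBMM follows from the defining inequality (3.1), evaluated at two test points. The proof separates the roles of the two uniformity hypotheses: Assumption 3.2 gives optimality, and Assumption 3.1 adds connectedness. Under curvature bounds, the same inequality yields rates of the kind known for other majorization-minimization methods [5, 6]. Convexity of $F$ is essential to the argument, which does not replace the nonconvex analyses of [1, 8].
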